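# The Exact Range of the Marked Point Process Representation for Length-interacting Polygonal Markov Fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For inverse temperatures $\beta\ge2$, Van Lieshout and Schreiber represented the length-interacting Arak field with empty boundary condition as a hard core marked point process with conditional intensity $4\pi$. We determine when such a representation exists with a constant and a mark law that do not depend on the window. The threshold $\beta_*\in[0.41,1.91]$ is given by the probability that a random flight avoids itself. The smallest possible constant is at most $\pi$ for every $\beta\ge\beta_*$, the critical value included, and is infinite for $\beta<\beta_*$. Given one integer depending on $\beta$, the known perfect samplers extend to all $\beta>\beta_*$. A second threshold lies exactly at $\beta=-2$. As a window is dilated, the mean number of edges per unit area stays bounded for $\beta\ge-2$, whereas for $\beta<-2$ the number of edges grows exponentially, at a rate that we compute.

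*Key words:* Arak process, connective constant, free contour measure, local stability, marked point process, perfect simulation, self-avoiding polygon

## 1. Introduction

Perfect samplers for point processes, such as dominated coupling from the past (Kendall & Møller, 2000) and the clan of ancestors algorithm (Fernández *et al.*, 2002), work by thinning a dominating Poisson process. Van Lieshout & Schreiber (2007) supplied such a process for the length-interacting polygonal fields of Arak & Surgailis (1989). Its points have intensity $4\pi$, and each carries a possibly empty contour traced by a random walk killed at rate $\beta-2$.

Both the constant $4\pi$ and the restriction $\beta\ge2$ come from that particular walk. We ask what the field itself requires. For which $\beta$ is there a representation of this kind, and what happens to the best constant $m(\beta)$ at the end of the range? One might expect $m(\beta)$ to diverge gradually. We show that it never takes a value in $(\pi,\infty)$. It is at most $\pi$ on a closed half-line $[\beta_*,\infty)$ and infinite elsewhere. We identify $\beta_*$, prove that $0.41\le\beta_*\le1.91$, and construct the dominating process for all $\beta>\beta_*$. In particular, the representation extends below 2, but no choice of marks makes it reach the Arak process at $\beta=0$.

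We also measure how the representation fails. For $-2\le\beta<\beta_*$, the Poisson contour process in a window of size $R$ has a mean number of contours exponential in $R^2$, although the field has only $O(R^2)$ edges on average. For $\beta<-2$ the field itself ceases to have bounded edge density.

Earlier estimates of the contour measure give sufficient conditions only. The first is due to Nicholls (2001). The closest to our work is lemma 1 of Schreiber (2005), restated in Schreiber (2006). For $\beta\ge2$, it shows that the measure of long contours surrounding a point decays at a rate of at least $\beta-2+\varepsilon$, with an unspecified $\varepsilon>0$. Schreiber (2008) treats non-homogeneous fields at low temperature. Negative $\beta$ were admitted by Schreiber (2005), whose bound (14) on the contour measure is doubly exponential in the diameter of the window throughout that range. Related counting problems for T-tessellations are studied by Kahn (2015). For lattice polygons, the equality of the growth rates of polygons and walks is due to Hammersley (1961), and bounds at criticality were obtained by Madras (1991, 1995) and Hammond (2018).

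The idea behind the constant $\pi$ is to string contours into a chain, letting each prolong the two edges that meet at the rightmost vertex of its predecessor. Such a chain is the same thing as a pair of self-avoiding paths that cross repeatedly, and the two descriptions carry the same measure. If there are more than $\pi$ contours per unit area, $\pi$ being the intensity of crossings in the Poisson line process, then chains have infinite total mass, and hence so do paths. The argument is in the spirit of Kesten's (1963) renewal bound for irreducible bridges.

Section 2 introduces the measures involved. Section 3 determines the range of the representation, and section 4 deals with simulation. Section 5 describes large windows for all real $\beta$, and section 6 concludes.

## 2. Contour measures and random flights

Throughout, $\lambda:=\beta+2$, $\ell(\cdot)$ denotes length, and a window $D$ is a non-empty bounded open subset of $\mathbb R^2$, with area $|D|$.

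### 2.1. Length-interacting polygonal Markov fields

Let $\mu$ be the invariant measure on straight lines, that is, Lebesgue measure in the signed distance from the origin and the angle in $[0,\pi)$. A *contour* is a simple closed polygon. Let $\Gamma_D$ consist of the finite unions of disjoint contours in $D$ with no two edges collinear. Equip it with the measure

$$\nu(\mathrm d\gamma)=\prod_{e}\mathrm d\mu(l[e])=\prod_e\frac1{\ell(e)}\prod_x|\sin\phi_x|\,\mathrm dx,\qquad \nu(\{\emptyset\})=1. \tag{1}$$

Here $e$ and $x$ run over the edges and vertices of $\gamma$, $l[e]$ is the line through $e$, and $\phi_x$ is the angle at $x$. One integrates over unordered sets of lines, or of vertices, and sums over the configurations they support. The two expressions agree by theorem 1 of Arak *et al.* (1993). Dilation by $R$ multiplies the measure of a set of $n$-edge configurations by $R^n$.

The length-interacting Arak field $\mathcal A_D^{[\beta]}$, with empty boundary condition, has law

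$$\frac{\mathrm e^{-\lambda\ell(\gamma)}\nu(\mathrm d\gamma)}{Z_D},\qquad Z_D=\int_{\Gamma_D}\mathrm e^{-\lambda\ell}\,\mathrm d\nu .$$

Lemma 6 below shows in particular that $Z_D<\infty$ for all real $\beta$.

Let $\Theta^{[\beta]}$ be the measure $\mathrm e^{-\lambda\ell}\nu$ on single contours in the plane. Write $\mathcal C_D$ for the set of contours in $D$, and $\mathcal C_0$ for those with leftmost vertex $0$. By translation invariance, $\Theta^{[\beta]}$ is the image under $(x,\theta)\mapsto x+\theta$ of $\mathrm dx\,Q^{[\beta]}(\mathrm d\theta)$, for a measure $Q^{[\beta]}$ on $\mathcal C_0$. Put

$$m(\beta):=Q^{[\beta]}(\mathcal C_0).$$

Take a Poisson process of rate $z$ in $D$ with independent, identically distributed marks in $\mathcal C_0\cup\{\emptyset\}$, and condition the shifted marks to be disjoint and contained in $D$. We say that the field has a *representation with constant $z$* if, for one mark law and all $D$, the union of the shifted marks is distributed as $\mathcal A_D^{[\beta]}$.

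Such a representation exists if and only if $m(\beta)\le z$. Indeed, comparing one-contour configurations with the empty one forces the mark law to equal $Q^{[\beta]}/z$ on $\mathcal C_0$. Conversely, this choice works because (1) factorizes over contours. Thus lemma 1 of Van Lieshout & Schreiber (2007) gives $m(\beta)\le4\pi$ for $\beta\ge2$.

### 2.2. Self-avoiding random flights

A *path* $\omega$ starts at $0$ and has $n\ge1$ edges, with unit directions $u_i$ and lengths $r_i$. Write $|u\wedge v|$ for the absolute sine of the angle between $u$ and $v$, and set

$$W_\lambda(\mathrm d\omega)=\mathrm e^{-\lambda\ell(\omega)}\prod_{i=1}^{n-1}|u_i\wedge u_{i+1}|\prod_{i=1}^n\mathrm du_i\,\mathrm dr_i
=\mathrm e^{-\lambda\ell(\omega)}\,\mathrm du_1\prod_{i=2}^n\mathrm d\mu(l_i)\,\mathrm dr_n . \tag{2}$$

In the second form, $l_i$ is the line of the $i$th edge and one sums over both directions of the last edge. The equality holds because lines crossing a given line at position $r$ and angle $\phi$ have measure $|\sin\phi|\,\mathrm dr\,\mathrm d\phi$.

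For $\lambda>0$, the $n$-edge part of $W_\lambda$ equals $(\pi/2)(4/\lambda)^nP_n$. Here $P_n$ is the law of a *random flight* with uniform initial direction, turning angles of density $|\sin\phi|/4$ on $(0,2\pi)$, and exponential edge lengths of rate $\lambda$, all independent.

Let $s_n$ be the $P_n$-probability of self-avoidance, which by scaling does not depend on $\lambda$. Clearly $s_{n+k}\le s_ns_k$. Also $s_n\ge2^{-n}$, the probability that all edges point to the right. Define

$$\lambda_*:=4\lim_n s_n^{1/n}=4\inf_n s_n^{1/n}\ge2,\qquad \beta_*:=\lambda_*-2 .$$

The mass $\chi(\lambda)$ of the self-avoiding paths then satisfies, for $\lambda>0$,

$$\chi(\lambda)=\frac\pi2\sum_{n\ge1}(4/\lambda)^ns_n<\infty\quad\Longleftrightarrow\quad\lambda>\lambda_* . \tag{3}$$

## 3. The range of the marked point process representation

This section is devoted to our main result.

**Theorem 1**
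*We have $m(\beta)\le\pi$ for $\beta\ge\beta_*$ and $m(\beta)=\infty$ for $\beta<\beta_*$. Hence the field has a representation with constant $\pi$ if $\beta\ge\beta_*$, and has none with any constant if $\beta<\beta_*$. Moreover, $0.41\le\beta_*\le1.91$.*

We ignore null sets, such as the event that two vertices have the same abscissa.

### 3.1. Chains of contours

We shall twice use the following easy case of the inequality of Blakley & Roy (1965).

**Lemma 1**
*Let $\sigma$ be a measure of total mass $\pi$, and let $P$ be a non-negative kernel such that $\sigma(\mathrm da)P(a,\mathrm da')$ is symmetric. Put $M_k=\int P^k1\,\mathrm d\sigma$. Then $M_k\ge\pi(M_1/\pi)^k$ whenever $k$ is a power of 2.*

*Proof.* By symmetry and the Cauchy–Schwarz inequality, $M_{2k}=\int(P^k1)^2\,\mathrm d\sigma\ge M_k^2/\pi$. ∎

**Lemma 2**
*If $\beta\ge\beta_*$, then $m(\beta)\le\pi$.*

*Proof.* By monotone convergence we may assume that $\beta>\beta_*$. Let

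$$E=\{(\alpha,\alpha'):-\pi/2<\alpha<\alpha'<\pi/2\},\qquad\sigma(\mathrm d\alpha,\mathrm d\alpha')=\sin(\alpha'-\alpha)\,\mathrm d\alpha\,\mathrm d\alpha',$$

so that $\sigma(E)=\pi$. Unordered pairs of lines that meet at $x$ with inclinations $a\in E$ have measure $\mathrm dx\,\sigma(\mathrm da)$.

For a contour $\theta$, let $a^-(\theta)\in E$ and $a^+(\theta)\in E$ be the inclinations of the two edges at its leftmost and at its rightmost vertex. By (1),

$$Q^{[\beta]}(\mathrm d\theta)=\int_E\sigma(\mathrm da)K(a,\mathrm d\theta),\qquad K(a,\mathrm d\theta)=\mathrm e^{-\lambda\ell(\theta)}\prod_{e\not\ni0}\mathrm d\mu(l[e]), \tag{4}$$

where $K(a,\cdot)$ is carried by $\{\theta\in\mathcal C_0:a^-(\theta)=a\}$.

Let $P(a,\cdot)$ be the image of $K(a,\cdot)$ under $a^+$. Rotating a contour by a half-turn and translating it back into $\mathcal C_0$ preserves $Q^{[\beta]}$ and exchanges $a^-$ with $a^+$. Therefore lemma 1 applies, with $M_1=m(\beta)$. The number $M_k$ is the total mass of

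$$\sigma(\mathrm da)\,K(a,\mathrm d\theta_1)\,K(a^+(\theta_1),\mathrm d\theta_2)\cdots K(a^+(\theta_{k-1}),\mathrm d\theta_k). \tag{5}$$

Given $\theta_1,\dots,\theta_k$, translate them successively so that the leftmost vertex of $\theta_{j+1}$ is the rightmost vertex $x_j$ of $\theta_j$. The two edges of $\theta_{j+1}$ at $x_j$ then prolong those of $\theta_j$. Prolong also the two edges of $\theta_k$ beyond its rightmost vertex $x_k$, by lengths $t,t'>0$ weighted by $\mathrm e^{-\lambda(t+t')}\mathrm dt\,\mathrm dt'$.

Start from $0$ in direction $\alpha$, follow the figure, and go straight on at every $x_j$. This gives a path $\omega$. Starting in direction $\alpha'$ gives a path $\omega'$, which covers the rest of the figure. Each path uses one of the two arcs of each contour, and the contours occupy successive vertical slabs. Hence both paths are self-avoiding, and

$$\omega\cap\omega'=\{0,x_1,\dots,x_k\}.$$

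In particular, $(\omega,\omega')$ determines $k$, the contours, $t$ and $t'$.

Neither path turns at any $x_j$. The lines integrated over in (5) are therefore exactly the lines of $\omega$ and $\omega'$ other than the two initial ones, each occurring once. Given these lines, $t$ and $t'$ differ by constants from the lengths of the two final edges. By (2) and (4), the induced measure on $(\omega,\omega')$ is the restriction of $\sin(\alpha'-\alpha)\,W_\lambda(\mathrm d\omega)W_\lambda(\mathrm d\omega')$ to the set of pairs obtained. These sets are disjoint for different $k$, so by (3)

$$\lambda^{-2}\sum_{k\ge1}M_k\le\chi(\lambda)^2<\infty .$$

If $m(\beta)\ge\pi$, lemma 1 gives $M_k\ge\pi$ for infinitely many $k$, a contradiction. ∎

### 3.2. From paths to contours

A *bridge* is a self-avoiding path whose first vertex is its leftmost point and whose last vertex is its rightmost point. The next lemma uses the decomposition of Hammersley & Welsh (1962), in the generating function form found in Duminil-Copin & Smirnov (2012).

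**Lemma 3**
*The set of bridges has infinite $W_{\lambda_*}$-mass.*

*Proof.* Let $\chi_b$ be this mass, and let $\chi_+$ be the mass of the self-avoiding paths whose first vertex is leftmost. The measure (2) is invariant under reversal and reflection. Cutting a path at a vertex removes one sine factor, and so can only increase its weight. Cutting at the leftmost vertex gives $\chi(\lambda_*)\le(1+\chi_+)^2$.

Cut a path counted by $\chi_+$ at its rightmost vertex, cut the remainder at its leftmost vertex, and continue alternately. After every second piece is reflected, the pieces form a sequence of bridges of strictly decreasing widths, which determines the path. Such sequences with $k$ terms have mass at most $\chi_b^k/k!$. Hence $\chi(\lambda_*)\le\exp(2\chi_b)$, and the left side is infinite by (3). ∎

We now pack bridges into a single contour. For related space-filling behaviour on a lattice, see Duminil-Copin *et al.* (2014).

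**Lemma 4**
*For $\beta<\beta_*$ and any window $D$, there is $c>0$ such that $\Theta^{[\beta]}(\mathcal C_{RD})\ge\exp(cR^2)$ for all large $R$.*

*Proof.* **Connectors.** Suppose that one path ends at $p\in[0,2]^2$ with direction $u$, and another starts at $p'\in[5,6]\times[0,1]$ with direction $u'$. Join them through a new vertex $y\in[3,4]\times[0,1]$. Let $w,w'$ be the directions and $r,r'$ the lengths of the two new edges. In the vertex form of (1), the join contributes the factor

$$\int_{[3,4]\times[0,1]}|u\wedge w|\,|w\wedge w'|\,|w'\wedge u'|\,\frac{\mathrm e^{-\lambda(r+r')}}{rr'}\,\mathrm dy .$$

This is positive and continuous in $(p,p',u,u')$. By compactness it is at least some $c_0=c_0(\lambda)>0$.

**Blocks.** By (2), paths of length at most $t$ have $W_{\lambda_*}$-mass at most $2\pi\sum_n4^{n-1}t^n/n!<\infty$. So by lemma 3, for infinitely many integers $t$ the bridges with length in $(t-1,t]$ have $W_{\lambda_*}$-mass at least $t^{-2}$. Their endpoints lie in $2t^2$ unit squares. For one of these squares, say $v+[0,1]^2$, the corresponding family $\mathcal B$ of bridges satisfies

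$$W_\lambda(\mathcal B)\ge\frac{\mathrm e^{(\lambda_*-\lambda)(t-1)}}{2t^4}.$$

Fix $t$ so large that $c_0W_\lambda(\mathcal B)\ge2$.

**Rows.** Let $J$ be a large even integer. For $0\le i<J$ and $1\le j\le J$, put

$$a_{ij}=i\,(v+(5,0))+(0,jH).$$

For each $(i,j)$, place a member of $\mathcal B$ with its first vertex anywhere in $a_{ij}+[0,1]^2$. For $i<J-1$, join it to block $(i+1,j)$ by a connector translated by $a_{ij}+v$. Row $j$ is then a translated bridge. Its vertical distance from the line through $a_{0j},a_{1j},\dots$ is bounded in terms of $t$ alone. Thus, if $H\ge10$ is large enough in terms of $t$, different rows are at distance more than 6 from each other.

**Closing up.** Join the rows as follows.

1. For odd $j$, join the right ends of rows $j$ and $j+1$ through a vertex in $a_{J-1,j}+v+(H,H/2)+[0,1]^2$.
2. For even $j<J$, join the left ends of rows $j$ and $j+1$ through a vertex in $(-H,(j+\frac12)H)+[0,1]^2$.
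3. Join the left ends of rows $1$ and $J$ through two vertices, lying in $(-3H,H)+[0,1]^2$ and $(-3H,JH)+[0,1]^2$.

Each new edge at the end of a row heads away from that row with slope at most 1 in absolute value. It therefore leaves the vertical slab containing all the rows within distance 3. Joins of the same kind lie in disjoint horizontal bands, and the third join passes around those of the second kind. The result is thus a contour, and it determines all the choices made.

By the compactness argument above, each join of the first two kinds contributes a factor bounded below independently of $J$. The third has one edge of length $O(J)$, with nearly right angles at its ends, and contributes at least $\mathrm e^{-O(J)}$. Integrate first over the joining vertices and then over the blocks. The contours obtained have $\Theta^{[\beta]}$-mass at least

$$W_\lambda(\mathcal B)^{J^2}c_0^{J(J-1)}\mathrm e^{-O(J)}\ge2^{J^2}\mathrm e^{-O(J)} .$$

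They all lie in one disc of radius $O(J)$. A translate of this disc fits into $RD$ with $J$ of order $R$. ∎

### 3.3. Location of the threshold

**Lemma 5**
*We have $2.41\le\lambda_*\le3.91$.*

*Proof.* **Upper bound.** The first and third edges of a flight can cross only if both turns go the same way, with interior angles $a,b$ such that $c:=\pi-a-b>0$. Given such angles, the sine rule shows that the two exponential edges are long enough with probability $\sin c/(\sin a+\sin b+\sin c)$. Hence

$$1-s_3=\frac18\iint_{a+b<\pi}\frac{\sin a\sin b\sin c}{\sin a+\sin b+\sin c}\,\mathrm da\,\mathrm db .$$

The integrand equals $(\cos a+\cos b+\cos c-1)/2$, which gives $1-s_3=(12-\pi^2)/32$. Thus $\lambda_*\le4s_3^{1/3}<3.91$.

**Lower bound.** We build paths from straight runs of arbitrary positive length, with directions in $I=(-\pi/2,\pi/2)$. Consecutive runs, with directions $\alpha$ and $\alpha'$, are separated either by a plain corner or by a *hook*. A hook crosses a vertical slab three times: rightwards with inclination $\alpha$, leftwards with inclination $\psi\in I$, and rightwards with inclination $\alpha'$. We require that $\psi>\max(\alpha,\alpha')$ or $\psi<\min(\alpha,\alpha')$. The first and third crossings then lie on opposite sides of the second, so all these paths are self-avoiding.

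If the backward edge of a hook has length $r$, the hook has length $rg$, where

$$g=1+\frac{\cos\psi}{\cos\alpha}+\frac{\cos\psi}{\cos\alpha'} .$$

Integrating (2) over the lengths, each run contributes $1/\lambda$, and each transition contributes the symmetric kernel

$$P(\alpha,\alpha')=|\sin(\alpha-\alpha')|+\frac1\lambda\int\frac{|\sin(\psi-\alpha)\sin(\psi-\alpha')|}{g}\,\mathrm d\psi ,$$

the integral being over the permitted $\psi$. Apply lemma 1 with Lebesgue measure on $I$. We have $\chi(\lambda)\ge\sum_k\lambda^{-k-1}M_k$ and $M_1=2\pi+2G/\lambda$, where

$$G=\iiint_{\alpha,\alpha'<\psi}\frac{\sin(\psi-\alpha)\sin(\psi-\alpha')}{g}\,\mathrm d\alpha\,\mathrm d\alpha'\,\mathrm d\psi .$$

Consequently $\chi(\lambda)=\infty$ whenever $\lambda>0$ and $\lambda(\lambda-2)\le2G/\pi$.

To bound $G$, put $s=\psi+\pi/2$ and $F_j(s)=\int_{-\pi/2}^\psi\sin(\psi-\alpha)\cos^j\alpha\,\mathrm d\alpha$. Then

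$$F_1=\tfrac12(\sin s-s\cos s),\qquad F_2=\tfrac13(1-\cos s)^2 .$$

The Cauchy–Schwarz inequality with the test function $\cos\alpha\cos\alpha'$ yields

$$G\ge\frac{\left(\int_0^\pi F_1^2\,\mathrm ds\right)^2}{\int_0^\pi(F_2^2+2F_1F_2\sin s)\,\mathrm ds}=\frac{(\pi^3/24+5\pi/16)^2}{35\pi/72+163\pi/288}>1.56 .$$

Since $2.41\times0.41<0.99<2G/\pi$, the claim follows from (3). ∎

*Proof of theorem 1.* Lemma 2 covers $\beta\ge\beta_*$. Since $\Theta^{[\beta]}(\mathcal C_{RD})\le m(\beta)|D|R^2$, lemma 4 forces $m(\beta)=\infty$ for $\beta<\beta_*$. Lemma 5 gives the numerical bounds. ∎

## 4. Perfect simulation above the threshold

For $\beta<2$, killing at rate $\beta-2$ is no longer available. We replace it by self-avoidance of blocks of edges. Fix $\beta>\beta_*$ and an integer $b$ such that

$$(4/\lambda)^bs_b\le1/4 . \tag{6}$$

Every sufficiently large $b$ will do.

The value of $s_b$ is not needed. One flight of $b$ edges provides a coin with success probability $s_b$. We use the following case of the linear Bernoulli factory of Huber (2016): for a known constant $C$ and a coin of unknown probability $s$ with $Cs\le1/2$, a coin of probability $Cs$ can be simulated exactly in finite expected time. By (6), we can therefore toss a coin of probability $p=2(4/\lambda)^bs_b$.

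**Algorithm 1 (dominating process).**

1. *Generate a Poisson process of triples $(x,k,j)\in D\times\{0,1,\dots\}\times\{1,\dots,b\}$ with intensity $8\pi(4/\lambda)^j2^{-k}\,\mathrm dx$. Treat each triple independently as follows.*
2. *Toss $k$ coins of probability $p$. Discard the triple unless all succeed.*
3. *Draw a flight $\omega$ with $n=kb+j$ edges, redrawing each of its first $k$ blocks of $b$ edges until that block is self-avoiding.*
4. *Draw directions $u^+$ and $u^-$ with densities $|u_n\wedge u^+|/4$ and $|u_1\wedge u^-|/4$. Issue a half-line in direction $u^+$ from the end of $\omega$, and one in direction $u^-$ from $0$. Discard the triple unless they meet and close $\omega$ to a contour $\theta\in\mathcal C_0$, traversed anticlockwise.*
5. *Output $(x,\theta)$ with probability $\exp(-\lambda[\ell(\theta)-\ell(\omega)])$.*

Steps 4 and 5 adapt the loop-closing device of Schreiber (2006) and Van Lieshout & Schreiber (2007). In the next theorem, real arithmetic, standard random variables and uniform points in $D$ have unit cost.

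**Theorem 2**
*Let $\beta>\beta_*$, and let $b$ satisfy (6).*

*(i) Algorithm 1 outputs a Poisson process on $D\times\mathcal C_0$ with intensity $\mathrm dx\,Q^{[\beta]}(\mathrm d\theta)$, in expected time $O(1+|D|)$. With this birth intensity, the coupling from the past and clan of ancestors algorithms of Van Lieshout & Schreiber (2007) terminate almost surely and return exact samples of $\mathcal A_D^{[\beta]}$.*

*(ii) If $\beta>\beta_*+2/\mathrm e$, the expected number of contours in the clan of ancestors is $O(|D|)$.*

*The implied constants do not depend on $D$.*

*Proof.* (i) All steps are independent thinnings or markings, so the output is Poisson. After step 2, the intensity of triples is $8\pi(4/\lambda)^ns_b^k\,\mathrm dx$. The events that different blocks are self-avoiding are independent. After step 3, the intensity is therefore

$$8\pi(4/\lambda)^n\,\mathrm dx\,P_n(\mathrm d\omega)=16\,\mathrm dx\,W_\lambda(\mathrm d\omega)$$

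on a set that contains all self-avoiding paths. Step 4 cancels the factor 16 and supplies the sines at the two ends of $\omega$. If $y$ is the new vertex and $r^\pm$ are the new edge lengths, then

$$\mathrm du^+\mathrm du^-=\frac{|u^+\wedge u^-|}{r^+r^-}\,\mathrm dy .$$

Together with step 5, this gives the vertex form of $\mathrm e^{-\lambda\ell}\nu$. The root and the orientation ensure that each contour is counted once.

The expected cost of a triple is polynomial in $k$, and this is summable against $2^{-k}$. Births during a time interval of length $T$ are obtained by multiplying the intensity in step 1 by $T$ and attaching uniform times. The target process is hereditary, repulsive and, by theorem 1, locally stable. These are the properties on which lemma 2 of Van Lieshout & Schreiber (2007) rests. Both algorithms terminate because the dominating birth-and-death process almost surely visits the empty state.

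(ii) We use the branching bound of Fernández *et al.* (2002). Put $L_j=\int\ell^j\,\mathrm dQ^{[\beta]}$. Theorem 1, applied at the critical point, gives

$$L_j\le\pi\sup_{t>0}t^j\mathrm e^{-(\beta-\beta_*)t}.$$

Hence $L_1<\infty$ and $L_2/\pi\le4/(\mathrm e(\beta-\beta_*))^2<1$.

Two contours in general position that meet do so at least twice. By Poincaré's formula (Santaló, 1976), an isometry-invariant measure on curves with length $L$ per unit area produces $2L\ell(\theta)/\pi$ crossings with a fixed contour $\theta$. Therefore

$$\int_{\theta'\cap\theta\ne\emptyset}\ell(\theta')^j\,\Theta^{[\beta]}(\mathrm d\theta')\le\frac{L_{j+1}}{\pi}\,\ell(\theta),\qquad j=0,1 .$$

The parents of a contour are the contours that are alive at its birth and meet it. The contours alive at any given time have intensity at most $\Theta^{[\beta]}$, and the members of an ancestral line are distinct. By the multivariate Mecke formula, generation $k$ of the clan has expected total length at most $|D|L_1(L_2/\pi)^k$. The expected size of generation $k+1$ is at most $L_1/\pi$ times this, and generation $0$ has mean size at most $\pi|D|$. Summing over $k$ completes the proof. ∎

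## 5. Large windows and the second threshold

We need two counting estimates. Let $\nu_n$ be the $\nu$-measure of the configurations in the open unit square that have $n$ edges.

**Lemma 6**
*There is an absolute constant $C$ such that $\nu_n\le C^n/\sqrt{n!}$.*

*Proof.* By Ajtai *et al.* (1982), any $n$ points in general position support at most $A^n$ crossing-free straight-line graphs, where $A$ is an absolute constant.

Put $\rho=(8\pi n)^{-1/2}$ and $f(x)=(\rho/|x|)\mathbf 1\{|x|<\rho\}$, so that $1/|x|\le\rho^{-1}(1+f(x))$. For independent uniform points $X_1,\dots,X_n$ in the square, (1) gives

$$\nu_n\le\frac{A^n\rho^{-n}}{n!}\,\mathbb E\max_\gamma\prod_{\{i,j\}\in\gamma}\bigl(1+f(X_i-X_j)\bigr),$$

where $\gamma$ ranges over the 2-regular graphs on $\{1,\dots,n\}$.

Expand the product. The maximum is at most the sum, over all families of vertex-disjoint paths and cycles in the complete graph, of the product of $f$ over their edges. The expectation of each term factorizes over its components.

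With $a=4\pi\rho^2=1/(2n)$, we have $\int f\le a$ and $\int f^{3/2}=a$. A path on $j\ge2$ vertices thus contributes at most $a^{j-1}$. By Young's inequality, a cycle on $j\ge3$ vertices contributes at most

$$f^{*j}(0)\le\|f\|_1^{j-3}\|f\|_{3/2}^3\le a^{j-1}.$$

There are at most $n^j$ paths and cycles on $j$ vertices. Hence the expectation is at most $\exp(\sum_{j\ge2}n^ja^{j-1})=\mathrm e^n$. The lemma follows from $n^n\le\mathrm e^nn!$. ∎

Long edges are much more costly, because they must not cross one another.

**Lemma 7**
*For $\varepsilon>0$, let $\nu_{n,k}$ be the part of $\nu_n$ that comes from configurations with exactly $k$ edges longer than $\varepsilon$. Then $\nu_{n,k}\le C_\varepsilon^n/(k!)^2$.*

*Proof.* Draw a square grid of mesh $1/q<\varepsilon/3$, with $q$ an integer. A configuration crosses the grid at most $2qn$ times. Its *type* records:

1. the number of crossing points on each side of each cell;
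2. the non-crossing pairing of these points by arcs within each cell;
3. the number of vertices on each arc;
4. the numbers of vertices of the contours that miss the grid.

The first item has polynomially many possible values in $n$. Given it, the others have at most $4^{2qn}$, $2^{2qn+n}$ and $2^n$ values. So there are at most $C_\varepsilon^n$ types.

A type determines an abstract union of cycles, together with the grid lines crossed by each edge and the order of the crossings along each grid line. Number its $n$ edges, and specify which are long, in at most $2^n$ ways. A configuration of this type is determined by the list of its lines, since vertices are intersections of consecutive lines. It suffices to bound the $\mu^{\otimes n}$-measure of the possible lists.

Each long edge crosses two consecutive parallel grid lines. Classify the long edges by the first such pair. This gives at most $2q$ classes, of sizes $k_1,k_2,\dots$. In terms of the intercepts $y,y'\in(0,1)$ on the two grid lines, $\mathrm d\mu\le q\,\mathrm dy\,\mathrm dy'$. Within a class, the type prescribes the order of the $y$'s and the order of the $y'$'s. Class $i$ therefore contributes at most $q^{k_i}/(k_i!)^2$.

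Each remaining line contributes at most 4, the measure of the lines hitting the square. Finally, $\prod_i1/k_i!\le(2q)^k/k!$. ∎

Fix a window $D$, and let $d$ be the supremum of the lengths of the segments contained in it. For convex $D$, this is the diameter. Let $N_R=\Theta^{[\beta]}(\mathcal C_{RD})$ be the mean size of the Poisson contour process in $RD$, and let $n_R$ be the number of edges of $\mathcal A_{RD}^{[\beta]}$.

**Theorem 3**
*The following hold as $R\to\infty$.*

*(i) If $\beta\ge\beta_*$, then $N_R\sim m(\beta)|D|R^2$.*

*(ii) If $-2\le\beta<\beta_*$, then $\log N_R$ is bounded above and below by positive multiples of $R^2$.*

*(iii) If $\beta\ge-2$, then $\log Z_{RD}=O(R^2)$ and $\mathbb E\,n_R=O(R^2)$.*

*(iv) If $\beta<-2$, then, with the last limit taken in probability,*

$$\lim\frac{\log\log N_R}R=\lim\frac{\log\log Z_{RD}}R=\lim\frac{\log n_R}R=\frac{|\beta+2|\,d}2 .$$

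*Proof.* We have $N_R=\int|\{x:x+\theta\subset RD\}|\,Q^{[\beta]}(\mathrm d\theta)$, so (i) follows from theorem 1 by dominated convergence.

For the rest, translate and rescale so that $D$ lies in the unit square. Put $\widetilde Z_R=Z_{RD}\,\mathbb E\,2^{n_R}$, so that $\max(1,N_R)\le Z_{RD}\le\widetilde Z_R$. We shall use the bound

$$\sum_{k\ge0}\frac{x^k}{(k!)^a}\le2\exp\bigl(a(2x)^{1/a}\bigr),\qquad a,x>0, \tag{7}$$

which follows from $y^k/k!\le\mathrm e^y$ with $y=(2x)^{1/a}$.

If $\lambda\ge0$, lemma 6 and (7) give

$$\widetilde Z_R\le\sum_n\frac{(2CR)^n}{\sqrt{n!}}\le2\exp(8C^2R^2).$$

This proves (iii), by Jensen's inequality. Together with lemma 4, it proves (ii).

**Upper bound in (iv).** Let $\tau=-\lambda>0$, $\varepsilon>0$ and $0<\delta<1$. Taking the geometric mean of lemmas 6 and 7, with weights $\delta$ and $1-\delta$, we get

$$\nu_{j+k,k}\le C^{j+k}(j!)^{-\delta/2}(k!)^{-2(1-\delta)},$$

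where $C$ now depends on $\varepsilon$. A configuration in $D$ with $j$ short and $k$ long edges has length at most $\varepsilon j+dk$. Hence

$$\widetilde Z_R\le\sum_j\frac{(2CR\,\mathrm e^{\tau\varepsilon R})^j}{(j!)^{\delta/2}}\sum_k\frac{(2CR\,\mathrm e^{\tau dR})^k}{(k!)^{2(1-\delta)}} .$$

By (7),

$$\limsup_{R\to\infty}\frac{\log\log\widetilde Z_R}{R}\le\max\left\{\frac{2\tau\varepsilon}\delta,\frac{\tau d}{2(1-\delta)}\right\}.$$

Letting first $\varepsilon\to0$ and then $\delta\to0$ gives the bound $\tau d/2$.

**Lower bound in (iv).** Let $0<d'<d$. In suitable coordinates, $D$ contains a rectangle $[-3\eta,d'+\eta]\times[0,\eta]$ with $\eta>0$. For large even $n$, put $h=\eta/(2n+1)$. Choose vertices $x_0,\dots,x_n$ such that $x_i$ has its ordinate in $[2ih,(2i+1)h]$ and its abscissa in

- $[d',d'+\eta]$, if $i$ is odd;
- $[-\eta,0]$, if $i$ is even and $0<i<n$;
- $[-3\eta,-2\eta]$, if $i=0$ or $i=n$.

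The zigzag $x_0x_1\cdots x_n$ rises strictly, and the edge $x_nx_0$ closes it to a contour of length at least $nd'$. Each vertex ranges over a set of area $\eta h$. The sines at $x_1,\dots,x_{n-1}$ are at least $2d'h/d^2$. Those at $x_0$ and $x_n$ are bounded below, because the closing edge has slope at least $1/2$ in absolute value, while its neighbours have slope $O(1/n)$. By (1), there is $c>0$ such that, for $R\ge1$,

$$N_R\ge(c/n)^{2n+2}\,\mathrm e^{\tau d'Rn}.$$

Take for $n$ the largest even integer below $c\,\mathrm e^{\tau d'R/2-1}$. Then $N_R\ge(c/n)^2\mathrm e^{2n}$. Letting $d'\uparrow d$ establishes the first two limits.

**Number of edges.** By Markov's inequality and lemma 6, for large $R$,

$$\mathbb P(n_R\ge x)\le2^{-x}\widetilde Z_R,\qquad\mathbb P(n_R\le x)\le\frac{(x+1)(CR\,\mathrm e^{\tau dR})^x}{Z_{RD}} .$$

Take $x=\mathrm e^{(\tau d/2+\varepsilon)R}$ in the first bound and $x=\mathrm e^{(\tau d/2-\varepsilon)R}$ in the second. Both tend to zero by the estimates just proved. ∎

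## 6. Conclusion

The marked point process representation of the length-interacting Arak field exists precisely for $\beta\ge\beta_*$, and the constant $\pi$ suffices whenever it exists. On $[-2,\beta_*)$ the obstruction lies in the representation alone, since the field keeps a bounded mean edge density. A sampler whose cost is polynomial in the area in this range cannot generate the full Poisson contour process. Below $-2$ the output itself has exponential size.

Several questions remain open. We have not found the value of $\beta_*$, and our bounds do not decide whether the linear estimate in theorem 2(ii) reaches $\beta=2$. Algorithm 1 does not cover $\beta=\beta_*$, although the representation exists there. Finally, theorem 3 suggests that the infinite-volume Gibbs measures constructed by Schreiber (2005) for $\beta>0$ have counterparts for all $\beta>-2$. We have proved the density bound in that range, but not the Gibbs property of limit points.
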